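# Quantized Security: Optimal One-Round Aggregation of I.I.D. Agents with a Malicious Minority

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent system delegates each subtask to $m$ agents and aggregates their responses. The aggregation rule should keep the solution correct when $f$ agents are malicious, and it should stop those agents from steering the solution toward a target. We determine how far the second goal can be met given the first.

We assume $1\le f<m/2$, unlimited computation, and one round in which each agent returns a bounded number of responses. Benign responses are i.i.d. from an unknown discrete distribution, whose family is closed under taking empirical distributions. Consider any type of subtask that can be solved with arbitrarily small error under attack. As the error tends to zero, the optimal advantage of a targeted attacker is exactly the probability that a random panel of $k$ agents contains a malicious one, for some integer $k$. The values that occur are exactly $k=0,1,f+1,\dots,m-f+1$. In particular, the optimum is $0$, $f/m$, or at least $1-(1-f/m)^{f+1}$.

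The proof converts any rule into a panel rule that rounds its advantage down. We also characterize $k$ through differential privacy, and show that the advantage need not accumulate over subtasks.

## 1 Introduction

In a multi-agent system, a manager agent splits a user task into subtasks, sends each to a group of agents, and combines the responses with an *aggregation rule*. Wang, Chen, and Gong [1] study two threats to this design. An *untargeted* attacker wants any wrong solution, and a *targeted* attacker wants a solution of its own choosing. Their rule, SecMAS, applies Krum [2] to response embeddings. When benign embeddings are concentrated, they prove that its output is close to the ground truth, and hence far from targets that are far from the ground truth.

This leaves the attacker free to choose among the solutions that pass as correct. That freedom matters, because such a solution can carry a trigger or an instruction for a later agent. The authors of [1] leave stronger adaptive attacks as future work. We ask the underlying design question: among all rules that resist untargeted attacks, how little influence can a targeted attacker be given? We measure influence by the *advantage*, the largest increase that an attack causes in the probability of any set of solutions.

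We answer this question for one-round rules, a malicious minority, and i.i.d. benign responses from a family closed under taking empirical distributions. Let

$$\pi_k=1-\binom{m-k}{f}\Big/\binom{m}{f}$$

be the probability that a random *panel* of $k$ agents contains one of $f$ malicious agents. In the limit of vanishing error, the optimal advantage is always one of the numbers $\pi_k$. Moreover, $k$ is never in $\{2,\dots,f\}$. We call $k$ the *level* of the subtask type. For $m=10$ and $f=2$, the default in [1], the complete list is:

| Level | 0 | 1 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Optimal advantage | 0 | 1/5 | 8/15 | 2/3 | 7/9 | 13/15 | 14/15 | 44/45 | 1 |

The result also has a finite form. With these parameters, a rule with advantage $0.53$ can be converted into one with advantage $0.2+\varepsilon$. A rule with advantage $0.19$ can be converted into one with advantage $\varepsilon$. For fixed $\varepsilon$, both conversions multiply the error by a constant and raise the number of responses per agent from $q$ to $O(q^4)$.

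Under the assumptions above, our contributions are the following.

- **An attack on arbitrary rules.** Either malicious agents can steer a rule by replaying benign responses, or the rule yields a stable sampler that takes advice from only a few agents (Theorem 1).
- **A matching defense.** Such a sampler gives a *panel rule*, on which a coalition that misses the panel has arbitrarily little influence (Theorems 2 and 3).
- **A classification.** We determine all possible optimal advantages and characterize the level through differential privacy (Theorems 4 and 5).
- **Consequences.** The advantage need not grow with the number of iterations (Theorem 6). Aggregating concentrated embeddings of unbounded dimension has level 1, while SecMAS has advantage 1 on this problem when $m\ge f+4$ (Section 7).

## 2 Background on Multi-Agent Systems

We follow the delegate-and-aggregate framework of [1], and allow each agent to return several responses. Throughout, $1\le f<m/2$.

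**Subtasks:** Responses lie in a countable set $\mathcal R$ and solutions in a countable set $\mathcal Y$. A *subtask type* consists of a family $\mathcal P$ of distributions on $\mathcal R$ and, for each $P\in\mathcal P$, a set $G(P)\subseteq\mathcal Y$ of acceptable solutions. A concrete subtask determines some $P\in\mathcal P$. The manager knows the type but not $P$.

**Assumption 1 (Benign responses).** All benign responses to a subtask are independent samples from $P$. If $P\in\mathcal P$ and $S$ is a finite list of points in the support of $P$, then the empirical distribution $\widehat P_S$ also lies in $\mathcal P$.

All results use this assumption. Its first part holds if the backbone model and the seed are drawn afresh for each response. Its second part says that the guarantees must survive restricting the agents to finitely many seeds. Any family can be enlarged to satisfy it, by adding all other distributions with $G(P)=\mathcal Y$. Targeted security is then required for those distributions too.

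**Aggregation rules:** In a *$q$-response rule* $\mathcal A$, each agent returns a list of $q$ responses in one round. The manager maps the $m$ lists to a solution using private randomness. We place no limit on its computation.

## 3 Threat Model

**Attacker's goal:** An untargeted attacker wants an output outside $G(P)$. A targeted attacker fixes a set $U\subseteq\mathcal Y$ in advance and wants an output in $U$. Define

$$\mathrm{Err}(\mathcal A)=\sup \Pr_{\rm attack}[Y\notin G(P)],\qquad \mathrm{Adv}(\mathcal A)=\sup\Big(\Pr_{\rm attack}[Y\in U]-\Pr_{\rm benign}[Y\in U]\Big).$$

Here $Y$ is the output, and the suprema range over $P\in\mathcal P$, attacks, and targets. A type is *solvable* if it has rules of arbitrarily small error. Its optimal advantage is

$$\mathrm{Opt}=\sup_{\beta>0}\ \inf\{\mathrm{Adv}(\mathcal A):\mathrm{Err}(\mathcal A)\le\beta\},$$

where the infimum ranges over rules with any finite $q$.

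**Attacker's capability:** The attacker controls a fixed coalition of at most $f$ agents and chooses their lists arbitrarily. It does not see the manager's randomness.

**Attacker's background knowledge:** The attacker knows $P$ and the rule. A *blind* attacker chooses its lists independently of the benign responses. An *informed* attacker sees those responses first. Fix either model. Every result below holds in both, with the same model used in its hypothesis and its conclusion.

## 4 Replay Attacks

### 4.1 Overview

In a *replay attack*, the coalition submits fixed lists of responses from the support of $P$. Such an attack is blind, and a benign agent could have submitted the same lists.

Suppose that benign responses come from a finite pool. Given an output, the attacker computes which pool entries were likely to have been used. Its target is the set of outputs that point to one of its own entries. If the output typically points to more than $k$ agents, a random coalition succeeds with probability about $\pi_{k+1}$ or more. We show that if this attack fails, the rule has a structure that a defense can use.

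### 4.2 An Attack or a Stable Sampler

A *$k$-sampler of length $M$* is a randomized algorithm with two inputs: $k$ *advice lists* $z=(z_1,\dots,z_k)$ and one *reference list* $s$. Each list has $M$ responses, some of which may be ignored. The sampler outputs $y\in\mathcal Y$ with probability $u_y(z,s)$, and otherwise abstains. We use two properties, each required for all $P\in\mathcal P$.

- The sampler is *$\beta$-sound* if it outputs an unacceptable solution with probability at most $\beta$ whenever all lists are drawn from $P$ and the attacker replaces at most $f$ advice lists.
- The sampler is *$\alpha$-stable* if, for independent $z,s,s'$ drawn from $P$,
$$\mathbb E\sum_{y\in\mathcal Y}\min\{u_y(z,s),u_y(z,s')\}\ge\alpha.$$

Write $\bar k=1$ if $1\le k\le f$, and $\bar k=k$ otherwise.

**Theorem 1 (Attack or sampler).** Let $0\le k\le m-f$ and $0<\gamma<1$, and put $\tau=\gamma/\big(2\binom mk\big)$. Put $\Gamma=1$ if $k\le f$, and $\Gamma=k^{kq}$ otherwise. For every $q$-response rule with error at most $\beta$, at least one of the following holds.

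(a) For some $P\in\mathcal P$, a replay attack raises the probability of some target from at most $\gamma$ to more than $\pi_{k+1}-\gamma$.

(b) There is a $\beta$-sound, $(\tau^2/4)$-stable $\bar k$-sampler of length $O(\Gamma(mq)^4/\tau^8)$.

*Proof.* See Appendix A.

## 5 The Panel Rule

**Intuition:** Benign agents may never repeat one another's responses, so the manager cannot simply hold a vote. A stable sampler gives them something to agree on, namely a probability for each solution. A random panel supplies the advice, and the whole group votes on these probabilities. Soundness protects correctness even when the panel contains malicious agents.

**The rule:** Fix an $\alpha$-stable $k$-sampler with $k\le m$, a fallback rule, and $0<\varepsilon<1$. Set

$$T=\lceil (2/\alpha)\ln(4/\varepsilon)\rceil,\qquad L=\lceil(4mT/\varepsilon)^2\rceil .$$

- **Step I: collection.** Each agent $j$ returns $T$ advice lists, $L$ reference lists $s_{j,1},\dots,s_{j,L}$, and one list for the fallback rule. The manager draws a uniformly random ordered panel of $k$ agents.
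- **Step II: scoring.** In trial $t=1,\dots,T$, let $z$ consist of the panel members' $t$-th advice lists. The manager computes
$$w_j(y)=\frac1{L^2}\sum_{l,l'=1}^L\min\{u_y(z,s_{j,l}),u_y(z,s_{j,l'})\}.$$
Let $\widetilde w(y)$ be the $\lceil m/2\rceil$-th largest of $w_1(y),\dots,w_m(y)$.
- **Step III: selection.** The manager outputs each $y$ with probability $\widetilde w(y)/2$, and otherwise moves to the next trial. If all trials fail, it runs the fallback rule.

Step III is well defined because $\widetilde w(y)\le\frac2m\sum_jw_j(y)$ and $\sum_yw_j(y)\le1$.

## 6 Security Guarantees

### 6.1 Security of the Panel Rule

**Theorem 2 (Panel rule).** Suppose that the sampler is also $\beta$-sound and that the fallback rule has error at most $\beta$. For each $P\in\mathcal P$ there is a distribution $F_P$ such that, under every attack:

1. For every fixed panel, the output is unacceptable with probability at most $mT\beta$.
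2. For every fixed panel of benign agents, the output is within total variation distance $\varepsilon/2$ of $F_P$.

Consequently, the panel rule has error at most $mT\beta$ and advantage at most $\pi_k+\varepsilon$.

*Proof.* See Appendix B.

### 6.2 The Optimal Advantage

**Theorem 3 (Rounding).** Let $0\le k\le m-f$ and $0<\gamma,\varepsilon<1$. Suppose that a $q$-response rule has error at most $\beta$ and advantage at most $\pi_{k+1}-2\gamma$. Then some panel rule has error at most $C\beta$ and advantage at most $\pi_{\bar k}+\varepsilon$, where $C$ depends only on $m,\gamma,\varepsilon$. It uses at most $Cq^4$ responses per agent if $k\le f$, and at most $Cq^4k^{kq}$ otherwise.

**Theorem 4 (Classification).** Every solvable subtask type has $\mathrm{Opt}=\pi_k$ for a unique

$$k\in\{0,1\}\cup\{f+1,\dots,m-f+1\},$$

called its level. Each of these integers is the level of some type.

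*Proofs.* See Appendix C.

The levels $2,\dots,f$ are missing for the following reason. A rule that tolerates $f$ malicious agents remains correct when one agent plays up to $f$ roles. The panel rule fills the remaining roles by a vote, which the other malicious agents cannot control.

### 6.3 Characterizing the Level

An algorithm is $(1,\delta)$-differentially private [7] if changing one input entry takes the probability of any event from $p$ to at most $ep+\delta$.

**Theorem 5 (Levels and privacy).** Let $0\le k\le m-f$. A solvable type has level at most $k$ if and only if, for every $\beta>0$, it has a $\beta$-sound $k$-sampler of some length $M$ with these two properties:

1. It abstains with probability at most $1/4$ when all lists are drawn from any $P\in\mathcal P$.
2. For every fixed advice, it is $(1,1/(4M))$-differentially private in the reference list.

*Proof.* See Appendix D.

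Thus, below the top level, the level counts the sources of non-private, untrusted data that a private algorithm needs. The advantage can be driven to zero exactly when it needs none.

### 6.4 Security of the Final Solution

Consider a run of at most $h$ iterations, each with a subtask of solvable type. The manager chooses the subtasks and the final solution using only earlier aggregated solutions and independent randomness. Each group has $m$ agents, of which at most $f$ are corrupted before the run. Let $k_g$ be the largest level that may be delegated to group $g$.

**Theorem 6 (End-to-end security).** For every $\varepsilon>0$, there are aggregation rules, sharing the manager's randomness across iterations, such that under every attack:

1. All aggregated solutions are acceptable with probability at least $1-\varepsilon$.
2. The probability of any set of final solutions increases by at most $1-\prod_g(1-\pi_{k_g})+\varepsilon$.

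*Proof.* See Appendix C.

Only the number of responses depends on $h$.

## 7 Examples

**Concentrated embeddings:** This type is a bounded-diameter version of the setting of [1]. Responses and solutions are rational unit vectors with finitely many nonzero coordinates, so the dimension is unbounded. Fix $0<r\le1/2$. The family $\mathcal P$ contains the distributions whose support has diameter at most $r$. A solution is acceptable if it is within distance $r$ of a point of the support.

**Shortlists:** Responses are natural numbers, and $\mathcal P$ contains all distributions. A solution is a list of $k$ numbers. It is acceptable if at least $k-f$ of its entries lie in the support of $P$.

**Theorem 7.** Concentrated embeddings have $\mathrm{Opt}=f/m$. Shortlists have $\mathrm{Opt}=\pi_k$ for $f+1\le k\le m-f+1$. Both values are attained with zero error and one response per agent.

*Proof.* See Appendix E.

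**Comparison with SecMAS:** SecMAS selects the response whose $m-f-2$ largest cosine similarities have the greatest sum. Let benign responses be $ce_0+\sqrt{1-c^2}\,e_i$, where $i$ is uniform in $\{1,\dots,N\}$. Take both coefficients rational, with $c<1$ close to 1. One malicious agent submits $e_0$.

If the benign responses are distinct, the malicious response scores $(m-f-2)c$ and each benign one scores $c+(m-f-3)c^2$. For $m\ge f+4$, the probability of the target $\{e_0\}$ therefore rises from $0$ to $1-o(1)$ as $N\to\infty$. So SecMAS has advantage 1, while the optimum is $f/m$. This is consistent with [1], whose bound concerns targets with distant embeddings.

## 8 Related Work

**Secure aggregation rules:** Krum [2] and SecMAS [1] bound a distance. El Mhamdi et al. [3] showed that attackers can exploit the slack in such bounds. Measuring a coalition's influence on an output distribution goes back to collective coin flipping [4].

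The closest work on agents is by Ertan et al. [5]. They use agent-level differential privacy to certify noisy voting over claims, and prove limits on unmoderated and deterministic protocols. Their model allows heterogeneous agents, which ours does not. In our model, we obtain the optimum over all rules for every solvable subtask type. Consensus sampling [6] combines the output probabilities of several models, and our selection step follows that idea. We construct the probabilities from samples.

**Stability and privacy:** Stability in total variation, replicability, and differential privacy are known to be equivalent for statistical tasks [8, 9]. Blanc et al. [10] derive privacy from axioms, and Asi et al. [11] derive it from robustness for estimation problems. The two conversions in Appendix D are versions of the stability–privacy equivalence that allow adversarial advice. Algorithms with both public and private samples were studied in [12]. To our knowledge, the rounding theorem and the classification are new.

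**Proof techniques:** Our attack is a tracing attack in the sense of [13], and the Gaussian argument in Appendix E adapts the method of [14]. Lemma 1 is inspired by the planting and second-moment proof of the spread lemma [15].

## 9 Conclusion, Limitations, and Future Work

For one-round aggregation under Assumption 1, random panels achieve the optimal advantage in the limit of vanishing error. One integer determines that advantage.

The results are information-theoretic. The general attack and defense need not be computationally efficient, and their constants are large. The levels allow any finite number of responses, so they are informative for unbounded response spaces such as text. For a fixed budget, Theorem 3 is the relevant statement. Our upper bounds cover all targets, but the targets in our lower bounds need not have a natural meaning.

We do not treat agents with persistently different distributions, or protocols in which agents examine one another's responses. We also leave open whether the exponential cost in Theorem 3 for $k>f$ is necessary.

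## A Proof of Theorem 1

### A.1 A Planting Lemma

Let $\mathcal B$ be a randomized algorithm with $n$ input slots and countably many outputs. Give each slot $\ell$ a class $\mathrm{cl}(\ell)\in\{0,\dots,c\}$. Fix $P$ and integers $N,K\ge n$. For an injection $I:[n]\to[N]$, we also write $I$ for its image. For $S\in\mathcal R^N$, put $S_I=(S_{I_1},\dots,S_{I_n})$.

The *array sampler* $u$ is the following $c$-sampler of length $NK$. It arranges each of $z_1,\dots,z_c$ and $z_0=s$ as an $N\times K$ array, and draws a uniform injection $I$. It fills slot $\ell$ with a uniform entry from row $I_\ell$ of $z_{\mathrm{cl}(\ell)}$. It then runs $\mathcal B$.

A *replica experiment* is a random tuple $(S,I,I',Y)$ with two properties:

- $S\sim P^N$, $I$ is an independent uniform injection, and $Y\sim\mathcal B(S_I)$ given $(S,I)$.
- Exchanging $I$ and $I'$ preserves the joint law.

Let $\mathcal G$ be the event that $I_\ell=I'_{\ell'}$ holds only when $\mathrm{cl}(\ell)=\mathrm{cl}(\ell')\ne0$.

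**Lemma 1.** For every replica experiment and every set $V$ of outputs,

$$\mathbb E\sum_{y\in V}\min\{u_y(z,s),u_y(z,s')\}\ \ge\ \Pr[\mathcal G,\ Y\in V]-\sqrt{2n/K},$$

where $z,s,s'$ are drawn independently from $P$.

*Proof.* Start with arrays $z_1,\dots,z_c,s,s'$ of i.i.d. samples, independent of the experiment. To *plant* index $i$ in an array, overwrite a uniform entry of its row $i$ with $S_i$. Define three sets of (array, index) pairs:

- $E$ contains the pairs $(z_{\mathrm{cl}(\ell)},I_\ell)$, with $z_0$ meaning $s$.
- $E'$ contains the pairs $(z_{\mathrm{cl}(\ell)},I'_\ell)$, with $z_0$ meaning $s'$.
- $E''$ contains the pairs of $E'$ whose index is outside $I$.

On $\mathcal G$ we have $E\cup E'=E\cup E''$.

If only $E$ is planted, then $(z,s,s',Y)$ has law $\nu=P(z,s,s')\,u_y(z,s)$, where $P(z,s,s')$ is the i.i.d. probability. Indeed, the planted values are i.i.d. samples, and their positions are distributed as the positions that the sampler reads. Likewise, planting only $E'$ gives $\nu'=P(z,s,s')\,u_y(z,s')$.

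We claim that planting $E\cup E''$ gives a law within total variation distance $\delta=\frac12\sqrt{2n/K}$ of $\nu$. Condition on $(I,S_I,Y)$ and on the final contents of all rows indexed by $I$. The other rows are i.i.d. before planting, and so are the values $(S_i)_{i\notin I}$.

Given $t=(S,E'')$, the likelihood ratio of these other rows after planting, relative to the i.i.d. law, is

$$Z_t=\prod_{(A,i)\in E''}\frac1K\sum_{j=1}^K\frac{\mathbf 1\{A_{ij}=S_i\}}{P(S_i)}.$$

Let $\tilde t=(\tilde S,\tilde E'')$ be an independent copy of $t$ under the same conditioning. Taking the expectation over i.i.d. arrays gives

$$\mathbb E[Z_tZ_{\tilde t}]=\prod_{(A,i)\in E''\cap\tilde E''}\Big(1-\frac1K+\frac{\mathbf 1\{S_i=\tilde S_i\}}{KP(S_i)}\Big)\le\prod_{(A,i)\in E''}\Big(1+\frac{\mathbf 1\{S_i=\tilde S_i\}}{KP(S_i)}\Big).$$

The indices in $E''$ are distinct and lie outside $I$. Averaging over $\tilde S$ therefore gives at most $(1+1/K)^n\le1+2n/K$. So the likelihood ratio $\mathbb E_tZ_t$ has variance at most $2n/K$, and Cauchy–Schwarz proves the claim.

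Now plant $E\cup E'$, and let $\mu$ be the sub-probability law of $(z,s,s',Y)$ on the event $\mathcal G$. The claim gives $\sum(\mu-\nu)_+\le\delta$. By symmetry, $\sum(\mu-\nu')_+\le\delta$. Summing the inequality

$$\min\{\nu,\nu'\}\ge\mu-(\mu-\nu)_+-(\mu-\nu')_+$$

over all tuples with $y\in V$ proves the lemma. ∎

### A.2 From a Failed Attack to a Sampler

Assume that (a) fails for the rule $\mathcal A$. We may assume that $\mathcal A$ first permutes the agents uniformly at random. This preserves the benign output law and turns each attack into a mixture of attacks. It therefore preserves both the error bound and the failure of (a).

The empty target shows that $\gamma\le\pi_{k+1}$. Consider separately the targets whose benign probability is at most $\gamma$ and those for which it is larger. In both cases, every replay attack satisfies

$$\Pr_{\rm attack}[Y\in U]\le\pi_{k+1}-\gamma+\frac1\gamma\Pr_{\rm benign}[Y\in U].\tag{1}$$

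View $\mathcal A$ as an algorithm with $n=mq$ slots, and set

$$\kappa=\frac{\tau^2}{2n\Gamma},\qquad N=\Big\lceil\frac{4n^2}{\gamma^2\kappa}\Big\rceil,\qquad K=\Big\lceil\frac{32n}{\tau^4}\Big\rceil .$$

The slots of agents $k+1,\dots,m$ have class 0. The slots of an agent $j\le k$ have class 1 if $k\le f$, and class $j$ otherwise. The array sampler is then a $\bar k$-sampler of the stated length, and it does not depend on $P$.

**Soundness:** Replacing at most $f$ advice lists affects the inputs of at most $f$ simulated agents. The other agents' inputs are i.i.d. from $P$. If the attacker is blind, they are also independent of the affected inputs. So the sampler runs $\mathcal A$ under an allowed attack, and it is $\beta$-sound.

**Few agents are traced:** Fix $P\in\mathcal P$. Draw $S\sim P^N$, a uniform injection $I$, and $Y\sim\mathcal A(S_I)$. Define

$$p_i=\Pr[i\in I\mid S,\ Y=y],\qquad H(S,y)=\{i:p_i>\kappa\},$$

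with $H(S,y)=\emptyset$ if $y$ has conditional probability zero. Since $\sum_ip_i=n$, we have $|H(S,y)|\le n/\kappa$. Let $D$ be the set of agents that own a slot $\ell$ with $I_\ell\in H(S,Y)$.

Fix $S$, and temporarily replace $I$ by a uniform element $J$ of $[N]^n$. This changes probabilities by at most $n^2/N$. Let $B$ be an independent uniform coalition of size $f$. Given $B$ and the indices in its slots, running $\mathcal A(S_J)$ is a replay attack for $\widehat P_S\in\mathcal P$. Give this attack the target

$$U=\{y: J_\ell\in H(S,y)\text{ for some slot }\ell\text{ of }B\}.$$

Its average success probability is $\Pr[B\cap D\ne\emptyset]=\mathbb E\,\pi_{|D|}$. The output of a benign run is independent of the coalition's indices, so the average benign probability of $U$ is at most $n^2/(\kappa N)$. Applying (1) and returning to $I$, we get

$$\pi_{k+1}\Pr[|D|>k]\le\mathbb E\,\pi_{|D|}\le\pi_{k+1}-\gamma+\frac{n^2}{\gamma\kappa N}+\frac{n^2}{N}\le\pi_{k+1}-\frac\gamma2 .$$

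Hence $\Pr[|D|\le k]\ge\gamma/2$. The law of $D$ is invariant under permutations of the agents, so

$$\Pr[D\subseteq[k]]\ge\tau.\tag{2}$$

**Constructing a replica:** Define a coloring $\zeta$ of $[N]$. If $k\le f$, use a single color. If $k>f$, give $I_\ell$ the color $\mathrm{cl}(\ell)$ whenever this class is nonzero, and color all other indices independently and uniformly from $[k]$. Let $Q$ be the total number of colorings. Given $(S,I,Y)$, each coloring has probability at most $\Gamma/Q$.

Let $I'$ be a conditionally independent copy of $I$ given $(S,Y,\zeta)$. This is a replica experiment. Write $H=H(S,Y)$. By (2) and Jensen's inequality, with probability at least $\tau^2$ both $I$ and $I'$ map all class-0 slots outside $H$.

Now fix $(S,Y)$. Let $\rho(\zeta)$ be the conditional probability of the coloring $\zeta$, and let $p_i(\zeta)=\Pr[i\in I\mid S,Y,\zeta]$. Bayes' rule gives $\rho(\zeta)p_i(\zeta)\le p_i\Gamma/Q$. Since $\sum_ip_i(\zeta)=n$,

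$$\Pr[I\cap I'\not\subseteq H\mid S,Y]\le\sum_\zeta\rho(\zeta)\sum_{i\notin H}p_i(\zeta)^2\le n\kappa\Gamma=\tau^2/2 .$$

So with probability at least $\tau^2/2$, every shared index occupies slots of nonzero class in both $I$ and $I'$. The coloring forces these classes to agree. Thus $\Pr[\mathcal G]\ge\tau^2/2$, and Lemma 1 shows that the sampler is $(\tau^2/4)$-stable. ∎

## B Proof of Theorem 2

Because $f<m/2$, the value $\widetilde w(y)$ lies between the smallest and largest benign scores of $y$. We may imagine that all $T$ trials are run and that the first output is kept.

**Any panel:** We have $w_j(y)\le\frac1L\sum_lu_y(z,s_{j,l})$. For a benign agent $j$, soundness therefore gives $\mathbb E\sum_{y\notin G(P)}w_j(y)\le\beta$. Since $\widetilde w\le\sum_{j\text{ benign}}w_j$, each trial outputs an unacceptable solution with probability at most $m\beta/2$. Including the fallback rule, the error is at most $mT\beta/2+\beta\le mT\beta$.

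**Benign panel:** Fix a trial and its advice $z$, which is now independent of the benign reference lists. For $\lambda\in(0,1)$, let $a(y,\lambda)=\Pr_s[u_y(z,s)>\lambda]$, with $s$ drawn from $P$. Let $a_j(y,\lambda)$ be the corresponding fraction of agent $j$'s reference lists. Then $\sum_y\int_0^1 a\,d\lambda\le1$, and

$$w(y):=\mathbb E_{s,s'}\min\{u_y(z,s),u_y(z,s')\}=\int_0^1a^2\,d\lambda,\qquad w_j(y)=\int_0^1a_j^2\,d\lambda .$$

For benign $j$, the count $La_j$ is binomial with parameters $L$ and $a$. Hence

$$\mathbb E|a_j^2-a^2|\le2a\,\mathbb E|a_j-a|+\mathbb E(a_j-a)^2\le 2a/\sqrt L .$$

Whatever the attacker submits, $|\widetilde w-w|\le\sum_{j\text{ benign}}|w_j-w|$. It follows that $\mathbb E\sum_y|\widetilde w(y)-w(y)|/2\le m/\sqrt L$.

An *ideal trial* outputs $y$ with probability $w(y)/2$. We can couple all real and ideal trials so that they agree except with probability $mT/\sqrt L\le\varepsilon/4$. The ideal trials use independent advice, so they are i.i.d. with a law that depends only on $P$. By stability, they all fail with probability at most $(1-\alpha/2)^T\le\varepsilon/4$. Let $F_P$ be the law of the first ideal output, with a fixed solution used if there is none. This proves part 2.

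Finally, the panel meets the coalition with probability at most $\pi_k$. A target $U$ thus has probability at most $\pi_k+F_P(U)+\varepsilon/2$ under attack, and at least $F_P(U)-\varepsilon/2$ without attack. ∎

## C Proofs of Theorems 3, 4, and 6

**Theorem 3:** Case (a) of Theorem 1 would give an advantage above $\pi_{k+1}-2\gamma$, so case (b) holds. Apply Theorem 2 with the original rule as the fallback. Each agent returns $(T+L)M+q$ responses, where $M$ is the sampler's length. The numbers $T$ and $L$ are bounded in terms of $m,\gamma,\varepsilon$ alone. ∎

**Theorem 4:** We have $0=\pi_0<\pi_1<\dots<\pi_{m-f+1}=1$. Let $k$ be the largest index in this range with $\pi_k\le\mathrm{Opt}$. If $k=m-f+1$, then $\mathrm{Opt}=\pi_k$.

Otherwise, put $\gamma=(\pi_{k+1}-\mathrm{Opt})/3$. For every $\beta>0$, some rule has error at most $\beta$ and advantage at most $\mathrm{Opt}+\gamma=\pi_{k+1}-2\gamma$. The constant $C$ in Theorem 3 depends on neither $\beta$ nor $q$. Letting $\beta\to0$ and then $\varepsilon\to0$ gives

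$$\pi_k\le\mathrm{Opt}\le\pi_{\bar k}\le\pi_k.$$

So $\mathrm{Opt}=\pi_k$ and $\bar k=k$, which excludes $2\le k\le f$.

Level 0 occurs when every $P\in\mathcal P$ is a point mass and its point is the only acceptable solution. Majority voting then has zero error and zero advantage. Theorem 7, whose proof is independent of this one, supplies all other levels. ∎

**Theorem 6:** We may assume $\varepsilon<1$. Draw one uniformly random order for each group before the run. For a type of level $k\le m-f$, the preceding proof gives $k$-samplers with fixed stability and arbitrarily small $\beta$. Use the panel rule with parameter $\varepsilon/h$, taking the first $k$ agents as the panel. Choose $\beta$ so that $mT\beta\le\varepsilon/h$. For level $m-f+1$, use any rule with error at most $\varepsilon/h$.

The error bound of Theorem 2 holds for each fixed panel. It therefore holds conditionally on the orders and the history, even if the attacker has learned the orders. A union bound gives part 1.

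Part 2 is trivial if some $k_g=m-f+1$. Otherwise, with probability at least $\prod_g(1-\pi_{k_g})$, the first $k_g$ agents of every group are benign. Condition on such orders. Couple the run, one iteration at a time, with an ideal run that draws each aggregated solution from its $F_P$. The two runs differ with probability at most $\varepsilon/2$. The run without attack is also within $\varepsilon/2$ of the ideal run, and part 2 follows. ∎

## D Proof of Theorem 5

**From privacy to security:** Take a $\beta$-sound sampler of length $n$ with the two stated properties. Fix its advice $z$, and regard it as an algorithm $\mathcal B_z$ on the reference list, with abstention as an extra output. Form the array sampler of $\mathcal B_z$ with all slots of class 0, $N=23n^2$, and $K=128n$. As a function of $z$ and the new reference list, this is again a $\beta$-sound $k$-sampler.

Form a replica experiment by drawing $I'$ from the conditional law of $I$ given $(S,Y)$. For fixed $z$ and $S$, the tuple $I'$ is a randomized function of $Y$.

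Fix a slot $\ell$. Obtain $\tilde I$ from $I$ by replacing $I_\ell$ with a uniform index outside $I$. Obtain $\tilde I'$ by applying the same randomized function to a fresh run of $\mathcal B_z(S_{\tilde I})$. Given $(\tilde I,\tilde I')$, the index $I_\ell$ is uniform outside $\tilde I$. Privacy gives

$$\Pr[I_\ell\in I']\le e\Pr[I_\ell\in\tilde I']+\frac1{4n}\le\frac{en}{N-n}+\frac1{4n}.$$

Summing over $\ell$ gives $\Pr[I\cap I'\ne\emptyset]\le3/8$. Apply Lemma 1 with $V=\mathcal Y$ and average over $z$. The resulting stability is at least $3/4-3/8-1/8=1/4$.

The type is solvable, so it has a fallback rule with error at most $\beta$. Theorem 2, with $\beta\to0$ and then $\varepsilon\to0$, gives $\mathrm{Opt}\le\pi_k$.

**From security to privacy:** Suppose that the level is at most $k$. By Appendix C, there is an $\alpha>0$ such that for every $\beta>0$ some $k$-sampler $u$ is $\alpha$-stable and $\beta$-sound. It may ignore some advice lists. Let $M_0$ be its length. For an integer $\Lambda$ chosen below, put

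$$b=\lceil2/\alpha\rceil,\qquad T=\lceil32b/\alpha\rceil,\qquad L=4b\Lambda,\qquad\psi(x)=\min\{1,(2bx-1)_+\}.$$

The new sampler splits its inputs among $T$ trials. Each trial receives its own advice $z$ and its own $L$ reference lists of length $M_0$. Let $\hat a(y,\lambda)$ be the fraction of these lists $s$ with $u_y(z,s)>\lambda$. The trial selects $(y,\lambda)\in\mathcal Y\times(0,1)$ with density $\psi(\hat a)^\Lambda/(4b)$, and otherwise fails.

The function $\hat a$ has total integral at most 1. So this density is supported on a set of measure at most $2b$, and its total mass is at most $1/2$. The sampler outputs the first selected $y$, or abstains if all trials fail.

*Soundness.* Since $\psi(x)\le bx$, the density is at most $\hat a/4$. The new sampler is therefore $T\beta$-sound, and $T$ does not depend on $\beta$.

*Abstention.* Define $a$ as in Appendix B. Stability says that $a^2$ has expected total integral at least $\alpha$. The region $\{a<1/b\}$ contributes at most $1/b$, so $\{a\ge1/b\}$ has expected measure at least $\alpha/2$.

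On this set, $\Pr[\hat a\ge1/b]\ge1/2$, because a binomial distribution with integer mean has that mean as a median. Each trial thus succeeds with probability at least $\alpha/(16b)$. All trials fail with probability at most $e^{-2}<1/4$.

*Privacy.* Changing one reference entry affects one trial, and changes $\psi(\hat a)$ by at most $1/(2\Lambda)$. The two values $x,x'$ satisfy $x\le(1+1/\Lambda)\max\{x',1/2\}$, so

$$x^\Lambda\le e\big((x')^\Lambda+2^{-\Lambda}\big).$$

Integrate this over the support of the first density, and note that both failure probabilities lie in $[1/2,1]$. It follows that the trial, and hence the sampler, is $(1,2^{1-\Lambda})$-differentially private. The sampler's length is $M=4b\Lambda TM_0$. For large $\Lambda$, we have $2^{1-\Lambda}\le1/(4M)$. ∎

## E Proof of Theorem 7

In both lower bounds, fix a $q$-response rule with error at most $\beta$, and put $n=mq$.

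**Embeddings, upper bound:** Scan the agents in random order. Output the first response that is within distance $r$ of more than $f$ responses, counting itself. Every benign response qualifies, and every qualifying response is within $r$ of a benign one. So the error is zero. If the first agent is benign, the output has law $P$, as it does without attack. So the advantage is at most $f/m$.

**Embeddings, lower bound:** Put $\sigma=r/8$. Let $\theta,\xi_1,\dots,\xi_n$ be independent centered Gaussian vectors in $\mathbb R^d$ with independent coordinates of variance $1/d$. Put $x_\ell=\theta+\sigma\xi_\ell$. The response in slot $\ell$ is a fixed rounding of $x_\ell/\|x_\ell\|$ to a rational unit vector within distance $\sigma/2$.

As $d\to\infty$, with probability $1-o(1)$ we have $|\|\theta\|-1|\le\sigma/4$ and $\|\xi_\ell\|\le3/2$ for all $\ell$. Conditioned on this event and on $\theta$, the responses are i.i.d. and lie within $4\sigma=r/2$ of $\theta$. Their distribution is therefore in $\mathcal P$. Every acceptable $Y$ satisfies $\|Y-\theta\|\le3r/2$, and hence $\langle Y,\theta\rangle\ge1/4$. Conditioning on the event changes probabilities by $o(1)$, so we compute without it.

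The Gaussian vector $W=\sum_\ell\xi_\ell-\sigma\theta$ is uncorrelated with every $x_\ell$, and is thus independent of $Y$. Hence $\langle Y,W\rangle\to0$ in probability. With probability at least $1-\beta-o(1)$, some slot therefore has $\langle Y,\xi_\ell\rangle\ge\sigma/(5n)$.

Let a uniform coalition of size $f$ fix its vectors $\xi_\ell$ in advance. Its target is the set of outputs satisfying this inequality for one of its slots. The average success probability is at least $(1-\beta)f/m-o(1)$. The output of a benign run is independent of these vectors, so it lies in the target with average probability $o(1)$. Thus $\mathrm{Adv}\ge(1-\beta)f/m$.

**Shortlists, upper bound:** Output one response from each member of a random panel of size $k$. The error is zero, and the advantage is at most $\pi_k$.

**Shortlists, lower bound:** Let $P$ be the empirical distribution of $N$ uniform draws from $[N^2]$. Let a coalition $B$ of size $f$ submit independent uniform draws from $[N^2]$. As $N\to\infty$, this experiment is within $o(1)$ in total variation of the following one:

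- All $n$ responses are independent and uniform in $[N^2]$.
- The support of $P$ consists of the benign responses and at most $N$ further independent uniform draws.

With probability $1-o(1)$, the responses are distinct and the output contains none of the further draws. Say that an agent *owns* an output entry if it submitted that number. With probability at least $1-\beta-o(1)$, at most $f$ entries are unowned or owned by $B$. In the second experiment, the law of the responses and the output does not depend on $B$. So this property holds for all $B$ at once with probability at least $1-\binom mf\beta-o(1)$.

On this event there are $k$ distinct owners. Indeed, if there were at most $f$ owners, a coalition containing them would violate the property, since $k>f$. If there were more than $f$ but fewer than $k$, then some entry would be unowned or some agent would own two entries. In either case, a suitable set of $f$ owners would violate the property.

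Now take $B$ uniformly at random, and let its target be the lists containing one of its submissions. The average success probability is at least $\pi_k\big(1-\binom mf\beta\big)-o(1)$. The average benign probability is at most $kn/N^2$. Letting $N\to\infty$ and then $\beta\to0$ gives $\mathrm{Opt}\ge\pi_k$. ∎
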